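\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbf{Ent}_{dx}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}

\begin{document}

\title{\sl Pr\'ekopa--Leindler inequality for hypercontractive norms and logarithmic Sobolev constants with convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the semigroup generated by $\Delta-W$ on a convex subset of $\R^n$, with Dirichlet conditions and $W$ convex. We show that its norm from $L^p$ to $L^q$, $1<p\le q<\infty$, is log-concave under Minkowski combinations of the sets and of the potentials. The case $p=q=2$ is a theorem of Brascamp and Lieb. We deduce, in every dimension, a Brunn--Minkowski inequality for the optimal constant in the $L^2$ Euclidean logarithmic Sobolev inequality on convex sets. When the set and the potential are bounded, the Euler--Lagrange equation of the norm has a single normalized nonnegative solution, which is log-concave. The main theorem is a Pr\'ekopa--Leindler inequality for the best constants of diagonally dominant Gaussian multilinear forms with log-concave weights, for exponents $p_i>1$ with $\sum 1/p_i\ge1$.

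\begin{center}{\bf R\'esum\'e}\end{center}

Pour un domaine et un potentiel $W$ convexes, la norme de $L^p$ dans $L^q$, $1<p\le q<\infty$, du semi-groupe de Dirichlet engendr\'e par $\Delta-W$ v\'erifie une in\'egalit\'e de Pr\'ekopa--Leindler. Il en r\'esulte une in\'egalit\'e de Brunn--Minkowski pour la constante de Sobolev logarithmique $L^2$ des convexes. Si le domaine et le potentiel sont born\'es, la fonction extr\'emale positive et normalis\'ee est unique et log-concave.
\end{abstract}

\section{Introduction}

Fix $0<\theta<1$. The Pr\'ekopa--Leindler inequality says that if three nonnegative measurable functions on $\R^n$ satisfy
\begin{equation}\label{hypPL}
a\big((1-\theta)x+\theta y\big)\ge a^0(x)^{1-\theta}a^1(y)^{\theta}\qquad\text{for all }x,y,
\end{equation}
then $\int a\ge(\int a^0)^{1-\theta}(\int a^1)^\theta$. Bobkov and Ledoux \cite{BL00} derived logarithmic Sobolev inequalities from it. Gentil \cite{Gen08} carried their argument to the sharp bound
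\begin{equation}\label{gentil}
\Ent(e^g):=\int e^g\log\frac{e^g}{\int e^g}\,dx\le\int\big(\varphi^*(-\nabla g)-n\big)e^g\,dx,
\end{equation}
where $\varphi$ is $\mathcal C^1$, strictly convex and superlinear, $\int e^{-\varphi}=1$, and $\varphi^*$ is its Legendre transform. He also raised the question of the uniqueness of extremal functions. For quadratic $\varphi$, \eqref{gentil} is the Euclidean logarithmic Sobolev inequality
$\Ent(u^2)\le\int|\nabla u|^2-n(1+\frac12\log\pi)\int u^2$.

Suppose now that $u$ is confined. A \emph{convex pair} $(\Om,W)$ consists of a nonempty open convex set $\Om\subset\R^n$ and a convex function $W:\Om\to\R$. Its logarithmic Sobolev constant is
\[
\cL(\Om,W)=\inf\Big\{\int\big(|\nabla u|^2+Wu^2\big)dx-\Ent(u^2)\ :\ u\in\mathcal C_c^\infty(\Om),\ \int u^2=1\Big\}.
\]
In general neither this constant nor the extremal functions are explicit. We ask whether the Pr\'ekopa--Leindler inequality, which produces \eqref{gentil}, is also satisfied by the constant itself. The analogue of \eqref{hypPL} for three convex pairs is
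\begin{equation}\label{hypW}
\Om\supset(1-\theta)\Om_0+\theta\Om_1,\qquad
W\big((1-\theta)x+\theta y\big)\le(1-\theta)W_0(x)+\theta W_1(y)\quad(x\in\Om_0,\ y\in\Om_1).
\end{equation}
Let $T_t^{\Om,W}$ be the semigroup generated by $\Delta-W$ with Dirichlet conditions. For the linear problem, where the entropy is absent, two results of Brascamp and Lieb \cite{BL76} give the answer:
\begin{itemize}
\item under \eqref{hypW}, the norms $\|T_t\|_{2\to2}=e^{-t\lambda_1}$ satisfy the Pr\'ekopa--Leindler inequality;
\item the first eigenfunction of a bounded convex pair is log-concave.
\end{itemize}

We prove both statements in the whole hypercontractive range. For convex pairs satisfying \eqref{hypW}, for $t>0$ and $1<p\le q<\infty$,
\begin{equation}\label{main1}
\big\|T_t^{\Om,W}\big\|_{p\to q}\ \ge\ \big\|T_t^{\Om_0,W_0}\big\|_{p\to q}^{1-\theta}\ \big\|T_t^{\Om_1,W_1}\big\|_{p\to q}^{\theta},
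\end{equation}
and consequently
\begin{equation}\label{main2}
\cL(\Om,W)\le(1-\theta)\,\cL(\Om_0,W_0)+\theta\,\cL(\Om_1,W_1).
\end{equation}
If $\Om$ and $W$ are bounded, the quotient $\|T_tf\|_q/\|f\|_p$ has only one nonnegative critical point up to a constant factor, and this function is log-concave.

\medskip

The theorems of Brascamp and Lieb were extended to the torsional rigidity by Borell \cite{Bor85} and to sublinear equations by Colesanti \cite{Col05}. Recent treatments of the linear case are \cite{BCR26,Car26}. For $p<q$ the problem is superlinear, and two things change. First, a positive kernel can have several maximizers (Example~\ref{ex-fail}). Second, the sup-convolution of two extremal functions is no longer a suitable competitor: the Pr\'ekopa--Leindler inequality bounds its norm from below, while an upper bound is needed.

For purely Gaussian kernels the maximizers were identified by Lieb \cite{Lie90}, by an argument which does not survive the introduction of a general convex weight. For the logarithmic equation $-\Delta u=u\log u^2$ on a bounded convex set, Gallo, Mosconi and Squassina \cite{GMS24} constructed a log-concave solution, and two recent preprints \cite{Cla26,Uni26} show that it is the only positive one. Our uniqueness theorems are the finite-time counterparts of that result. We know of no earlier form of \eqref{main2}, or of \eqref{main1} with $1<p<q<\infty$.

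The proof has two steps. We first compare two functions through the largest distance at which the gradients of their logarithms fail to be mutually monotone. This distance is unchanged when the functions are raised to a power, so it does not see the superlinearity, and it is strictly reduced by a Gaussian kernel on a bounded convex set. Uniqueness follows. We then treat the interpolation parameter as one more, slowly varying, space variable. Uniqueness in dimension $n+1$ prevents the maximizer from jumping when it is pushed along this variable, and this forces concavity in dimension $n$.

The two-point expression in the first step is that of Andrews and Clutterbuck \cite{AC11}, and we use it in the spirit of the sliding method. The use of $L^\infty$ transport bounds for a nonlinear eigenvalue problem with Gaussian kernel is due to Calvez, Poyato and Santambrogio \cite{CPS23}. Khudiakova, Maas and Pedrotti \cite{KMP24} obtain such bounds by synchronous coupling, for strongly log-concave measures.

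\medskip

Section~\ref{sec2} contains the main theorem, on Gaussian multilinear forms, followed by remarks and examples. In Section~\ref{sec3} we prove \eqref{main1} and the uniqueness statement for semigroups. Section~\ref{sec4} gives \eqref{main2} and a consequence for Perelman's entropy. Only the quadratic energy is treated: we do not prove the analogue of \eqref{main2} for the other functions $\varphi$ allowed in \eqref{gentil}.

\section{Pr\'ekopa--Leindler inequality for Gaussian forms}\label{sec2}

\subsection{The main theorem}

Let $m\ge2$ and $x=(x_1,\dots,x_m)$ with $x_i\in\R^{n_i}$. For $i\ne j$ let $B_{ij}:\R^{n_j}\to\R^{n_i}$ be linear, with $B_{ji}=B_{ij}^{T}$. Write $J_{ij}$ for the operator norm of $B_{ij}$, and $\kappa_i=\sum_{j\neq i}J_{ij}$. We assume that the graph with edges $\{J_{ij}>0\}$ is connected. The function
\begin{equation}\label{kernel}
G(x)=\exp\Big(\sum_{i<j}x_i\cdot B_{ij}x_j-\frac12\sum_i\kappa_i|x_i|^2\Big)
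\end{equation}
will be called a \emph{diagonally dominant Gaussian kernel}. It satisfies $G\le1$. The basic example is $\exp(-\frac12\sum_{i<j}J_{ij}|x_i-x_j|^2)$. Given exponents $p_i\in(1,\infty]$ and nonnegative weights $a=(a_1,\dots,a_m)$, set
\[
N(a)=\sup\Big\{\int G(x)\prod_{i=1}^ma_i(x_i)f_i(x_i)\,dx\ :\ f_i\ge0,\ \|f_i\|_{p_i}\le1\Big\}\in[0,\infty].
\]

\begin{theorem}\label{thPL}
Let $G$ be as in \eqref{kernel}, and let $p_i\in(1,\infty]$ satisfy $\sum_i1/p_i\ge1$. Suppose that for each $i$ the functions $a_i^0,a_i^1$ are log-concave, $a_i$ is measurable, and the three satisfy \eqref{hypPL}. Then, with the convention $0\cdot\infty=0$,
\[
N(a)\ge N(a^0)^{1-\theta}N(a^1)^\theta .
\]
\end{theorem}

Theorem~\ref{thPL} will be deduced from a uniqueness theorem. Suppose that $a_i$ is log-concave, positive on a nonempty bounded open convex set $\Om_i$, and zero elsewhere. Such a function is bounded. Call $f=(f_1,\dots,f_m)$ \emph{admissible} if each $f_i$ is a nonnegative function on $\Om_i$ with $\|f_i\|_{p_i}=1$. For such $f$ put
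\[
M_if(z)=\int G(x)\big|_{x_i=z}\ \prod_{j\ne i}a_j(x_j)f_j(x_j)\,dx_j,
\qquad
(Sf)_i=\frac{(a_iM_if)^{\lambda_i}}{\|(a_iM_if)^{\lambda_i}\|_{p_i}}\quad\text{on }\Om_i,
\]
where $\lambda_i=1/(p_i-1)$, and $\lambda_i=0$ if $p_i=\infty$. The Euler--Lagrange system of $N(a)$ is $Sf=f$.

\begin{theorem}\label{thU}
Let $G$ be as in \eqref{kernel} and $p_i\in(1,\infty]$. Let each $a_i$ be log-concave and positive exactly on a nonempty bounded open convex set. Then $S$ has exactly one admissible fixed point. It is the only admissible maximizer of $N(a)$, and its components are log-concave. Moreover $S^kf$ converges uniformly to it for every admissible $f$.
\end{theorem}

For two $\mathcal C^1$ functions $V,\wt V$ on a convex set $D$ with nonempty interior, define
\begin{align*}
\omega_{V,\wt V}(z,\wt z)&=\big(\nabla\wt V(\wt z)-\nabla V(z)\big)\cdot(\wt z-z),\\
\rho_D(V,\wt V)&=\sup\big\{|\wt z-z|\ :\ z,\wt z\in D,\ \omega_{V,\wt V}(z,\wt z)<0\big\},
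\end{align*}
with $\sup\emptyset=0$. The number $\rho_D$ is at most the diameter of $D$. It does not change if constants are added to $V$ and $\wt V$, or if both are multiplied by the same positive number. Furthermore
\begin{equation}\label{rho0}
\rho_D(V,\wt V)=0\quad\Longrightarrow\quad\wt V-V\text{ is constant and $V$ is convex on }D.
\end{equation}
Indeed, letting $\wt z$ tend to an interior point $z$ from every direction gives $\nabla\wt V(z)=\nabla V(z)$, and then $\omega\ge0$ says that $\nabla V$ is monotone.

\begin{lemma}\label{coupling}
Fix an index $i$ and two points $z,\wt z\in\R^{n_i}$. For $j\ne i$ let $\Om_j\subset\R^{n_j}$ be a nonempty bounded open convex set, let $W_j:\Om_j\to\R$ be convex, and let $V_j,\wt V_j$ be $\mathcal C^2$ near $\ov\Om_j$. Let $\mu,\wt\mu$ be the probability measures on $\prod_{j\ne i}\Om_j$ with densities proportional to
\[
G(x)\big|_{x_i=z}\ e^{-\sum_{j\ne i}(W_j+V_j)(x_j)}
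\qquad\text{and}\qquad
G(x)\big|_{x_i=\wt z}\ e^{-\sum_{j\ne i}(W_j+\wt V_j)(x_j)}.
\]
Suppose that $r\ge|\wt z-z|$ and $r\ge\rho_{\ov\Om_j}(V_j,\wt V_j)$ for all $j\ne i$. Then there is a coupling $(X,\wt X)$ of $\mu$ and $\wt\mu$ such that the differences $Z_j=\wt X_j-X_j$, $Z_i=\wt z-z$ satisfy:
\begin{enumerate}
\item[(a)] $|Z_j|\le r$ almost surely, for every $j$;
\item[(b)] $\E\big[Z_j\cdot\big(\kappa_jZ_j-\sum_{l\ne j}B_{jl}Z_l\big)\big]\le0$ for every $j\ne i$ such that $V_j=\wt V_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that each $W_j$ is smooth and convex on the whole space. Write the two densities as $e^{-\Psi}$ and $e^{-\wt\Psi}$ on the convex body $D=\prod_{j\ne i}\ov\Om_j$. A stochastic differential equation with Lipschitz coefficients and normal reflection in a convex set has a unique strong solution \cite{Tan79}. We can thus solve, with one Brownian motion $\beta$,
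\[
dX=\sqrt2\,d\beta-\nabla\Psi(X)\,ds+dL,\qquad d\wt X=\sqrt2\,d\beta-\nabla\wt\Psi(\wt X)\,ds+d\wt L,
\]
where $X(0)=\wt X(0)$ has law $\mu$. The reflection terms are continuous and of bounded variation. Since $D$ is a product, $(y-X_j)\cdot dL_j\ge0$ and $(y-\wt X_j)\cdot d\wt L_j\ge0$ for all $y\in\ov\Om_j$.

The two diffusions are reversible for $\mu$ and $\wt\mu$. Hence $X(s)$ has law $\mu$. The law of $\wt X(s)$ tends to $\wt\mu$, because $d\mu/d\wt\mu$ is bounded and $\wt\mu$, a bounded perturbation of the uniform measure on $D$, has a spectral gap.

The process $Z_j=\wt X_j-X_j$ has bounded variation. The reflection terms and the gradient of $W_j$ can only decrease $|Z_j|$, so
\begin{equation}\label{dZ}
Z_j\cdot dZ_j\le-\omega_{V_j,\wt V_j}(X_j,\wt X_j)\,ds-Z_j\cdot\Big(\kappa_jZ_j-\sum_{l\ne j}B_{jl}Z_l\Big)ds.
\end{equation}
Put $r_j=|Z_j|$ and $h_j=(r_j-r)_+$, so that $h_i=0$. When $h_j>0$, the quantity $\omega$ in \eqref{dZ} is nonnegative. Therefore
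\[
d\sum_j\frac{h_j^2}2\le-\sum_jh_j\Big(\kappa_jr_j-\sum_{l\ne j}J_{jl}r_l\Big)ds
=-\sum_{j<l}J_{jl}(h_j-h_l)(r_j-r_l)\,ds\le0 .
\]
All the $h_j$ vanish at time $0$, hence at all times. If $V_j=\wt V_j=0$, integrating \eqref{dZ} from $Z_j(0)=0$ gives
$\int_0^TZ_j\cdot(\kappa_jZ_j-\sum_lB_{jl}Z_l)\,ds\le0$.
So the average over $s\in[0,T]$ of the law of $(X(s),\wt X(s))$ satisfies (a) and (b). Both properties pass to weak limits on $D\times D$, and any limit point as $T\to\infty$ is a coupling of $\mu$ and $\wt\mu$.

A general $W_j$ is the pointwise limit on $\Om_j$ of smooth convex functions which are uniformly bounded below on $\Om_j$: mollify maxima of finitely many supporting affine functions. The corresponding measures converge to $\mu$ and $\wt\mu$, and we take a weak limit of the couplings once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thU}]
For $p_i=\infty$ the optimal choice is $f_i=1$. In the other variables the form is jointly weakly continuous on bounded sets, since $G$ is a uniform limit of polynomials on $\prod\ov\Om_i$. So a maximizer exists. By the equality case of H\"older's inequality, every maximizer is a fixed point of $S$.

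To an admissible $f$ associate the smooth functions $U_i=-\log M_if$, and write $U=(U_i)$. Up to additive constants, the functions associated with $Sf$ are
\[
(\mathcal TU)_i(z)=-\log\int G(x)\big|_{x_i=z}\prod_{j\ne i}a_j(x_j)^{1+\lambda_j}e^{-\lambda_jU_j(x_j)}\,dx_j .
\]
We work modulo additive constants. Each $M_if$ is the integral of $G$ against a positive measure on a fixed compact set. The families $U$ therefore form a relatively compact set in $\prod_i\mathcal C^2(\ov\Om_i)$, and also on any larger compact sets. The map $\mathcal T$ is continuous for this topology. Set $\rho(U,\wt U)=\max_i\rho_{\ov\Om_i}(U_i,\wt U_i)$. We claim that
\begin{equation}\label{strict}
\omega_{(\mathcal TU)_i,(\mathcal T\wt U)_i}(z,\wt z)>0\qquad\text{whenever }\wt z\ne z\text{ and }|\wt z-z|\ge\rho(U,\wt U).
\end{equation}

Let $d=\wt z-z$. Apply Lemma~\ref{coupling} with $r=|d|$, $W_j=-(1+\lambda_j)\log a_j$, $V_j=\lambda_jU_j$ and $\wt V_j=\lambda_j\wt U_j$. Differentiation under the integral gives $\nabla(\mathcal TU)_i(z)=\kappa_iz-\sum_{j\ne i}B_{ij}\E X_j$. The left side of \eqref{strict} is thus
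\[
\sum_{j\ne i}\E\big[J_{ij}|d|^2-d\cdot B_{ij}Z_j\big],
\]
and each integrand is nonnegative by (a). Suppose that the sum vanishes. Choose $j$ with $J_{ij}>0$ and put $v=B_{ji}d$. Then $v\cdot\wt X_j=v\cdot X_j+J_{ij}|d|^2$ almost surely. This is impossible, because $v\cdot X_j$ and $v\cdot\wt X_j$ have the same finite essential supremum $\sup_{y\in\Om_j}v\cdot y$. This proves \eqref{strict}.

The set of pairs in $\ov\Om_i\times\ov\Om_i$ where $\omega\le0$ is compact. So \eqref{strict} gives
\[
\rho(\mathcal TU,\mathcal T\wt U)<\rho(U,\wt U)\qquad\text{if }\rho(U,\wt U)>0 .
\]
For two fixed points, equal or not, we conclude that $\rho(U,\wt U)=0$. By \eqref{rho0} they coincide and each $U_i$ is convex on $\Om_i$. Hence $f_i$, which is proportional to $(a_ie^{-U_i})^{\lambda_i}$, is log-concave.

Finally let $U^*$ be the fixed point and $U^k=\mathcal T^kU$. The sequence $\rho(U^k,U^*)$ decreases to some $r\ge0$, and every limit point $U^\infty$ of $(U^k)$ satisfies $\rho(U^\infty,U^*)\le r$. Suppose $r>0$. By \eqref{strict}, the functions $\omega$ of the pair $(\mathcal TU^\infty,U^*)$ are positive on the compact sets $\{|\wt z-z|\ge r\}\subset\ov\Om_i\times\ov\Om_i$. The same then holds for $(\mathcal TU^k,U^*)$ for some $k$, so that $\rho(U^{k+1},U^*)<r$, a contradiction. Thus $r=0$, and $U^\infty=U^*$ by \eqref{rho0}.
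\end{proof}

\begin{proof}[Proof of Theorem~\ref{thPL}]
\emph{Step 1: reduction to continuous weights.} Since $G\le1$, H\"older's inequality gives
\begin{equation}\label{cont}
|N(b)-N(\wt b)|\le C\sum_i\|b_i-\wt b_i\|_{p_i'}
\end{equation}
for weights with a fixed bound and supported in a fixed ball. Here $p_i'<\infty$ is the conjugate exponent.

We may assume that $N(a^0)$ and $N(a^1)$ are positive. By monotone convergence we may also assume that $a_i^0$ and $a_i^1$ are positive and continuous on convex bodies, and zero outside. Let $W_i(\tau,z)$ be the function on $\R\times\R^{n_i}$ whose epigraph is the convex hull of the epigraphs of $-\log a_i^0$ and $-\log a_i^1$, placed at $\tau=0$ and $\tau=1$. It is convex and lower semicontinuous, with compact domain. The function $e^{-W_i(\tau,\cdot)}$ equals $a_i^0$ at $\tau=0$ and $a_i^1$ at $\tau=1$, and by \eqref{hypPL} it is at most $a_i$ at $\tau=\theta$.

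Now $W_i$ is the increasing limit of Lipschitz convex functions, which we restrict to $[0,1]\times K_i$ for a large ball $K_i$. By \eqref{cont} and dominated convergence, it is enough to prove the following statement.

\smallskip
\emph{If $b_i(\tau,z)$ is positive, continuous and log-concave on $[0,1]\times K_i$, and zero outside, then the function $h(\tau)=N(b_1(\tau,\cdot),\dots,b_m(\tau,\cdot))$ satisfies $h(\theta)\ge h(0)^{1-\theta}h(1)^\theta$.}
\smallskip

Put also $H(\tau_1,\dots,\tau_m)=N(b_1(\tau_1,\cdot),\dots,b_m(\tau_m,\cdot))$ and $h_\eta(\tau)=e^{\eta\tau}h(\tau)$. These functions are positive and, by \eqref{cont}, continuous.

\medskip
\emph{Step 2: one more variable.} For $s\in\R^m$ let $g(s)=\exp(-\frac12\sum_{i<j}J_{ij}(s_i-s_j)^2)$, and set
\[
C(g)=\sup\Big\{\int g(s)\prod_iF_i(s_i)\,ds\ :\ F_i\ge0,\ \|F_i\|_{L^{p_i}(\R)}\le1\Big\}.
\]
This number is finite. Indeed, the graph is connected, so $g(s)\le C\int\prod_ie^{-\delta(s_i-\sigma)^2}d\sigma$ for some $\delta>0$. We then use H\"older's inequality in $\sigma$, with exponents $r_i\ge p_i$ such that $\sum1/r_i=1$, followed by Young's inequality. This is where $\sum1/p_i\ge1$ is needed. Likewise $C(\sqrt g)<\infty$.

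The product $g(s)G(x)$ is again of the form \eqref{kernel}, in the variables $(s_i,x_i)\in\R^{1+n_i}$, with matrices $J_{ij}\oplus B_{ij}$. Number the indices so that $p_1<\infty$. For $\e>0$ and $\eta\in\R$, consider this kernel with the weights
\[
e^{\eta\e s_1}b_1(\e s_1,x_1),\qquad b_i(\e s_i,x_i)\quad(i\ge2),
\]
on the interiors of $[0,1/\e]\times K_i$. Let $N_{\e,\eta}$ be its best constant. By Theorem~\ref{thU} it has a unique maximizer $(\phi_i)$, which is log-concave. Put $F_i(s)=\|\phi_i(s,\cdot)\|_{p_i}$, and let $\nu_{\e,\eta}$ be the image of $F_1(s)^{p_1}ds$ under $s\mapsto\e s$. This is a probability measure on $[0,1]$, and it is log-concave by Pr\'ekopa's theorem.

For fixed $\e$, the measure $\nu_{\e,\eta}$ depends continuously on $\eta$. Indeed, if $\eta_k\to\eta$, the corresponding families $U$ are relatively compact. Each limit point is a fixed point for the parameter $\eta$, and that fixed point is unique.

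\medskip
\emph{Step 3: concentration.} We claim that
\begin{equation}\label{conc}
\text{if $\e\to0$, $\eta_\e\to\eta$ and $\nu_{\e,\eta_\e}\to\nu$ along a sequence, then $h_\eta=\max h_\eta$ on the support of $\nu$.}
\end{equation}

Let $\tau_0$ maximize $h_\eta$, and let $(f_i)$ be a maximizer for $h(\tau_0)$. Take compactly supported functions $\psi_i$ which almost attain $C(g)$. The kernel $g$ is invariant under a common translation of the $s_i$. We can therefore move the $\psi_i$ together so that their supports lie in $(0,1/\e)$, at bounded distance from $\tau_0/\e$. Testing with $\psi_i(s_i)f_i(x_i)$ and using the uniform continuity of $\log b_i$, we get
\[
\liminf N_{\e,\eta_\e}\ge C(g)\max h_\eta .
\]

For an upper bound, integrate first in $x$:
\[
N_{\e,\eta_\e}\le\int_{[0,1/\e]^m}g(s)\,e^{\eta_\e\e s_1}H(\e s)\prod_iF_i(s_i)\,ds .
\]
The function $\sqrt{g(s)}\,\big|e^{\eta_\e\e s_1}H(\e s)-h_\eta(\e s_1)\big|$ tends to $0$ uniformly on $[0,1/\e]^m$. Where $\max_i|s_i-s_1|\le\e^{-1/2}$ this follows from uniform continuity, and elsewhere $g\le e^{-c/\e}$. Hence
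\[
N_{\e,\eta_\e}\le\int g(s)\,h_\eta(\e s_1)\prod_iF_i(s_i)\,ds+o(1)\,C(\sqrt g)
\le C(g)\Big(\int h_\eta^{p_1}\,d\nu_{\e,\eta_\e}\Big)^{1/p_1}+o(1).
\]
The two bounds give $\int h_\eta^{p_1}d\nu\ge\max h_\eta^{p_1}$, which is \eqref{conc}.

\medskip
\emph{Step 4: conclusion.} Choose $R$ so large that all maximum points of $h_{-R}$ lie in $[0,\theta)$ and all those of $h_R$ lie in $(\theta,1]$. By \eqref{conc}, for small $\e$ the mean of $\nu_{\e,-R}$ is less than $\theta$ and the mean of $\nu_{\e,R}$ is greater than $\theta$. By continuity, some $\eta_\e\in[-R,R]$ gives a measure $\nu_{\e,\eta_\e}$ with mean exactly $\theta$.

Along a subsequence, $\eta_\e\to\eta$ and $\nu_{\e,\eta_\e}\to\nu$. A weak limit of log-concave probability measures is log-concave, possibly a Dirac mass \cite{Bor74}. Its support is therefore an interval, and it contains the mean $\theta$. By \eqref{conc}, $\theta$ maximizes $h_\eta$. In particular $h_\eta(\theta)\ge h_\eta(0)^{1-\theta}h_\eta(1)^\theta$, and the factors $e^{\eta\theta}$ cancel.
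\end{proof}

\subsection{Remarks and examples}

The first corollary is an analogue of Lieb's theorem \cite{Lie90}, with log-concave functions in the role of Gaussian ones.

\begin{corollary}
For $G$ as in \eqref{kernel}, exponents $p_i\in(1,\infty]$ and arbitrary log-concave weights, the supremum defining $N(a)$ may be restricted to log-concave functions $f_i$.
\end{corollary}

\begin{proof}
Restrict the weights to increasing bounded open convex sets, apply Theorem~\ref{thU}, and use monotone convergence.
\end{proof}

\begin{remark}\label{two}
For $m=2$, diagonal dominance is essentially log-concavity. Consider the kernel $\exp(x\cdot By-\frac12x\cdot Ax-\frac12y\cdot Cy)$, with $A,C$ positive definite and $B\neq0$. Linear changes of $x$ and $y$ reduce to $A=I$, $C=I$, and then the kernel is log-concave exactly when $\|B\|\le1$. It is the product of a kernel \eqref{kernel} and of the log-concave factors $e^{-(1-\|B\|)|x|^2/2}$ and $e^{-(1-\|B\|)|y|^2/2}$, which can be put in the weights. So both theorems apply.
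\end{remark}

\begin{example}
Let $P_t$ be the Ornstein--Uhlenbeck semigroup and $\gamma$ the standard Gaussian measure. For convex bodies $K,L$ consider the norm of $\one_LP_t\one_K$ from $L^p(\gamma)$ to $L^q(\gamma)$, where $t>0$ and $1<p\le q<\infty$. Written for Lebesgue measure, the kernel is that of Remark~\ref{two} with the scalars
\[
A=\frac1{1-e^{-2t}}-\frac1p,\qquad C=\frac1{1-e^{-2t}}-\frac1{q'},\qquad B=\frac{e^{-t}}{1-e^{-2t}} .
\]
The inequality $B^2\le AC$ is Nelson's condition $q-1\le e^{2t}(p-1)$. Under this condition the norm is a log-concave function of $(K,L)$ for Minkowski combinations. Its normalized nonnegative maximizer $f$ is unique, and $f^p\,d\gamma$ is a log-concave measure.
\end{example}

\begin{example}\label{ex-fail}
Uniqueness can fail for a Gaussian kernel which is not log-concave. Take $e^{bxy}$ on $(-1,1)^2$, with $1/p_1+1/p_2>1$. Let $N_+$ be the best constant of the same kernel on $(0,1)^2$; it tends to infinity with $b$. On even functions the form is at most $2^{1-1/p_1-1/p_2}(N_++1)$, which is less than $N_+$ for large $b$. So a maximizer is not even, and its reflection is a second maximizer.
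\end{example}

\section{Application to hypercontractivity}\label{sec3}

For a convex pair, $T_t^{\Om,W}$ is the operator on $\Om$ with the Feynman--Kac kernel
\[
K_t(x,y)=\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{n/2}}\ \E\Big[e^{-\int_0^tW(\beta_s)ds}\,\one_{\{\beta_s\in\Om\text{ for all }s\le t\}}\Big],
\]
where $\beta$ is the Brownian bridge from $x$ to $y$ associated with $\Delta$. Norms are taken for Lebesgue measure, and may be infinite.

We shall use the following approximation when $\Om$ and $W$ are bounded. Let $\beta$ be a Brownian motion started in $\Om$, or a bridge between points of $\Om$. Then, boundedly and almost surely,
\begin{equation}\label{trotter}
\prod_{j=1}^{k-1}\big(\one_\Om\,e^{-tW/k}\big)(\beta_{jt/k})\ \longrightarrow\ e^{-\int_0^tW(\beta_s)ds}\,\one_{\{\beta_s\in\Om\text{ for all }s\le t\}} .
\end{equation}
Indeed, a path which meets $\partial\Om$ almost surely crosses a supporting hyperplane at once, and so spends an interval of time outside $\ov\Om$.

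\begin{theorem}\label{thH}
Let $t>0$ and $1<p\le q<\infty$.
\begin{enumerate}
\item[(i)] If three convex pairs satisfy \eqref{hypW}, then \eqref{main1} holds.
\item[(ii)] Let $(\Om,W)$ be a convex pair with $\Om$ and $W$ bounded, and write $T=T_t^{\Om,W}$. There is exactly one $f\ge0$ with $\|f\|_{L^p(\Om)}=1$ which solves, for some $c>0$,
\begin{equation}\label{EL}
T\big((Tf)^{q-1}\big)=c\,f^{p-1}.
\end{equation}
It is log-concave, and $\|Tf\|_q=\|T\|_{p\to q}$.
\end{enumerate}
\end{theorem}

Uniqueness does not pass to the limit in \eqref{trotter}. For part (ii) we need a version of \eqref{strict} which is uniform in the number of steps.

\begin{lemma}\label{lemT}
Let $(\Om,W)$ and $T$ be as in (ii). Let $g=e^{-V}$ and $\wt g=e^{-\wt V}$ be bounded, with $V,\wt V\in\mathcal C^2(\Om)$, and put $\rho=\rho_\Om(V,\wt V)$. Then
$\rho_\Om(-\log Tg,-\log T\wt g)\le\rho$, and the inequality is strict if $\rho>0$.
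\end{lemma}

\begin{proof}
Let $k$ be even, and let $\Om^{(k)}$ be open convex sets, relatively compact in $\Om$, which increase to $\Om$. Consider the chain $x_0,\dots,x_k$ with kernel $\exp(-\frac J2\sum_j|x_{j+1}-x_j|^2)$, where $J=k/(2t)$. Put the weight $\one_\Om e^{-tW/k}$ on $x_1,\dots,x_{k-1}$ and the weight $g\one_{\Om^{(k)}}$ on $x_k$. Let $e^{-U_k(z)}$ be the integral over $x_1,\dots,x_k$ with $x_0=z$, each Gaussian step being normalized. Define $\wt U_k$ from $\wt g$ in the same way. By \eqref{trotter}, $U_k\to U=-\log Tg$ and $\wt U_k\to\wt U=-\log T\wt g$ pointwise on $\Om$. The limits are $\mathcal C^2$, because $W$ is locally Lipschitz.

Fix $z\ne\wt z$ in $\Om$. Let $d=\wt z-z$ and $r=\max(|d|,\rho)$, and take the coupling of Lemma~\ref{coupling} with $i=0$. Write
\[
\omega_k=\omega_{U_k,\wt U_k}(z,\wt z)=J\,d\cdot(d-\E Z_1),\qquad v_j=\E|Z_j|^2,\qquad D_j=\E|Z_{j+1}-Z_j|^2 .
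\]
Then $v_1-v_0=D_0-4t\omega_k/k$. For $1\le j\le k-1$, part (b) of the lemma reads
\[
v_{j+1}-2v_j+v_{j-1}\ge D_j+D_{j-1}.
\]
Summing twice, and using $v_k\le r^2$, we find
\begin{equation}\label{chain}
4t\,\omega_k\ge|d|^2-r^2+\sum_{l=0}^{k-1}\big(2(k-l)-1\big)D_l\ge|d|^2-r^2+2\,\E|Z_{k/2}-d|^2 .
\end{equation}
In the last step we kept the terms $l<k/2$ and used the Cauchy--Schwarz inequality.

If $\rho=0$, then $\omega_k\ge0$ for all pairs. By \eqref{rho0}, $U_k$ is convex and $\wt U_k-U_k$ is constant on $\Om$. The same holds in the limit, and the lemma is proved in this case.

Suppose now that $\rho>0$ and $|d|\ge\rho/2$. Let $e=d/|d|$, and consider the cap
\[
C_e=\Big\{y\in\Om\ :\ y\cdot e>\sup_{x\in\Om}x\cdot e-\rho/4\Big\}.
\]
If $X_{k/2}\in C_e$, then $Z_{k/2}\cdot e<\rho/4\le|d|/2$, so $|Z_{k/2}-d|\ge|d|/2$. With $\pi_k(z)=\mathbb P(X_{k/2}\in C_e)$, \eqref{chain} gives
\begin{equation}\label{chain2}
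4t\,\omega_{U_k,\wt U_k}(z,z+d)\ge|d|^2\big(1+\pi_k(z)/2\big)-r^2 .
\end{equation}
By \eqref{trotter},
\[
\pi_k(z)\longrightarrow\pi(z)=\frac{\int_{C_e}K_{t/2}(z,y)\,T_{t/2}g(y)\,dy}{\int_\Om K_{t/2}(z,y)\,T_{t/2}g(y)\,dy}.
\]
The Dirichlet heat semigroup of a bounded Lipschitz domain is intrinsically ultracontractive \cite{DS84}: at a fixed time its kernel lies between two positive multiples of $\chi(z)\chi(y)$, where $\chi$ is the first eigenfunction. Since $W$ is bounded, the same is true of $K_{t/2}$. The function $e\mapsto\int_{C_e}\chi\,T_{t/2}g$ is positive and lower semicontinuous on the sphere. It follows that $\pi(z)\ge\eta$ for some $\eta\in(0,1]$ which depends neither on $z$ nor on $e$.

Finally, $\omega_{U_k,\wt U_k}(z,z+d)$ is the derivative of $\wt U_k(\cdot+d)-U_k$ at $z$ along the vector $d$. We integrate \eqref{chain2} over a short segment parallel to $d$, let $k\to\infty$, and shrink the segment. This yields
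\[
4t\,\omega_{U,\wt U}(z,z+d)\ge|d|^2(1+\eta/2)-\max(|d|,\rho)^2\qquad\text{for }|d|\ge\rho/2 .
\]
Hence $\rho_\Om(U,\wt U)\le\rho/\sqrt{1+\eta/2}<\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thH}]
(i) By monotone convergence we may replace $\Om_0$ and $\Om_1$ by relatively compact open convex subsets, on which $W_0$ and $W_1$ are bounded. We may then replace $\Om$ by $(1-\theta)\Om_0+\theta\Om_1$, and $W$ by the largest function allowed by \eqref{hypW}, since this decreases the kernel. All three pairs are now convex and bounded.

Apply Theorem~\ref{thPL} to the chain $x_0,\dots,x_k$ with $J=k/(2t)$. At the two ends take the weight $\one_\Om$ and the exponents $p$ and $q'$. At the other indices take the weight $\one_\Om e^{-tW/k}$ and the exponent $\infty$. Do the same for the other two pairs. We have $1/p+1/q'\ge1$, and \eqref{hypW} gives \eqref{hypPL}. Up to a factor common to the three pairs, $N$ is the $L^p\to L^q$ norm of the discretized operator. By \eqref{trotter} the kernels converge boundedly on bounded sets. So the norms converge, and \eqref{main1} follows.

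(ii) The kernel of $T$ is positive and bounded, so $T:L^p(\Om)\to L^q(\Om)$ is compact. Its norm is attained at some $f\ge0$, which solves \eqref{EL}.

Let $f$ and $\wt f$ be two normalized nonnegative solutions, equal or not. By \eqref{EL} they are bounded, positive and $\mathcal C^2$ in $\Om$, and so are $Tf$ and $T\wt f$. Let
\[
\rho_1=\rho_\Om(-\log f,-\log\wt f),\qquad\rho_2=\rho_\Om(-\log Tf,-\log T\wt f).
\]
Positive powers and constant factors do not affect $\rho_\Om$. Hence \eqref{EL} and Lemma~\ref{lemT} give $\rho_1\le\rho_2$. If $\rho_1$ were positive, the same lemma would give $\rho_2<\rho_1$. So $\rho_1=0$, and by \eqref{rho0} $f=\wt f$ is log-concave.
\end{proof}

\section{Application to the Euclidean logarithmic Sobolev inequality}\label{sec4}

\begin{theorem}\label{thL}
If three convex pairs in $\R^n$ satisfy \eqref{hypW}, then, in $[-\infty,\infty)$,
\[
\cL(\Om,W)\le(1-\theta)\,\cL(\Om_0,W_0)+\theta\,\cL(\Om_1,W_1).
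\]
\end{theorem}

\begin{proof}
For $j=0,1$ fix $u_j\in\mathcal C_c^\infty(\Om_j)$ with $\int u_j^2=1$, and put
\[
E_j=\int\big(|\nabla u_j|^2+W_ju_j^2\big)dx-\Ent(u_j^2).
\]
We must show that $\cL(\Om,W)\le(1-\theta)E_0+\theta E_1$. Shrink the three pairs as in the proof of Theorem~\ref{thH}, keeping the support of $u_j$ in $\Om_j$. This can only increase $\cL(\Om,W)$, and it makes the sets and the potentials bounded. After adding a common constant, the potentials are nonnegative. The number $L=\cL(\Om,W)$ is now finite.

Let $q(t)=1+e^{4t}$. We recall Gross's argument \cite{Gro75} (see also \cite[Chapter 2]{Dav89}). For a bounded nonzero $f\ge0$, let $v$ be the function $(T_t^{\Om,W}f)^{q/2}$ normalized in $L^2$. Since $\dot q=4(q-1)\le q^2$ and $W\ge0$,
\[
\frac d{dt}\log\big\|T_t^{\Om,W}f\big\|_{q(t)}=\frac{\dot q}{q^2}\Big(\Ent(v^2)-\int|\nabla v|^2\Big)-\int Wv^2\le-\frac{\dot q}{q^2}\,L .
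\]
Therefore, as $t\to0$,
\[
\log\big\|T_t^{\Om,W}\big\|_{2\to q(t)}\le-L\Big(\frac12-\frac1{q(t)}\Big)=-Lt+o(t).
\]
The exponent conjugate to $q(t)$ is $1+e^{-4t}$, and $\log\|u_j\|_{1+e^{-4t}}=-t\,\Ent(u_j^2)+o(t)$. Hence
\[
\log\big\|T_t^{\Om_j,W_j}\big\|_{2\to q(t)}\ge\log\frac{\int u_j\,T_t^{\Om_j,W_j}u_j}{\|u_j\|_{1+e^{-4t}}}=-E_j\,t+o(t).
\]
Insert these bounds in \eqref{main1}, divide by $t$ and let $t\to0$.
\end{proof}

For $W=0$, the constant $\cL$ is a normalization of Perelman's entropy \cite{Per02} of a Euclidean domain at scale $\tau>0$,
\[
\mu(\Om,\tau)=\inf\Big\{\int\big(4\tau|\nabla u|^2-u^2\log u^2\big)dx\ :\ u\in\mathcal C_c^\infty(\Om),\ \int u^2=1\Big\}-\frac n2\log(4\pi\tau)-n .
\]
Scaling lets us vary the domain and the scale together.

\begin{corollary}
For nonempty open convex sets $\Om_0,\Om_1\subset\R^n$ and $\sigma_0,\sigma_1>0$,
\[
(\sigma_0+\sigma_1)\,\mu\big(\Om_0+\Om_1,(\sigma_0+\sigma_1)^2\big)\le\sigma_0\,\mu(\Om_0,\sigma_0^2)+\sigma_1\,\mu(\Om_1,\sigma_1^2).
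\]
\end{corollary}

\begin{proof}
A change of variables gives $\mu(\Om,\sigma^2)=\cL(\Om/(2\sigma),0)-n-\frac n2\log\pi$. Apply Theorem~\ref{thL} to $\Om_0/(2\sigma_0)$ and $\Om_1/(2\sigma_1)$, with $\theta=\sigma_1/(\sigma_0+\sigma_1)$.
\end{proof}

\begin{remark}
Unlike the Pr\'ekopa--Leindler inequality itself, our inequalities are proved only for convex data, and we have not determined their equality cases. The Gaussian form of the kernel is used in Lemma~\ref{coupling} and in \eqref{strict}. For this reason the argument covers neither general log-concave kernels nor the nonquadratic energies in \eqref{gentil}.
\end{remark}

\end{document}
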